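# The Price of Not Observing Rewards in Semi-Markov Decision Processes with a Threshold Probability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider semi-Markov decision processes with countably many states, finite action sets, nonnegative rewards and a target set which every policy reaches almost surely. A policy is called blind if it sees the states but neither the sojourn times nor the rewards. Suppose that the optimal threshold probability is at most $\alpha$, and fix $K>1$. We determine, as $\alpha\to0$ and in the worst case over all models, the factor by which the threshold must be relaxed for blind policies to attain $K\alpha$. For the probability of falling short of the threshold this factor is $\log_2\ln(1/\alpha)+O(1)$. It is asymptotic to $e^{-1}\ln\ln(1/\alpha)$ when all rewards have one exponential law. For the probability of exceeding the threshold it is asymptotic to $\ln(1/\alpha)/\ln\ln(1/\alpha)$, and it is bounded when all rewards are exponential.

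**AMS Subject Classification:** 90C40, 60E15

**Key Words:** semi-Markov decision process, threshold probability, time-abstract policy, adaptivity gap, value of information

## 1. Introduction

The minimization of a threshold probability $P_i^\pi(V\le w)$, where $V$ is a total reward, has been studied for many decision models. White in [16] and Wu and Lin in [17] treat the discounted case. Ohtsubo in [12] treats undiscounted processes with a target set, and in [11] the opposite criterion $P_i^\pi(V>w)$ for a total cost. Sakaguchi and Ohtsubo in [15] give the optimality equation and a policy iteration method for semi-Markov processes. The theory rests on adding the remaining threshold to the state, so the controller has to measure every reward. Haase and Kiefer in [8] give a small example in which this information is needed for exact optimality.

Policies which do without it have their own literature. For continuous-time Markov decision processes they are called time-abstract. Baier et al in [1] optimize over them in uniform processes and show that they can be strictly worse than policies with a clock. Rabe and Schewe in [13] prove that optimal time-abstract policies exist. In routing, the same distinction separates adaptive policies (Fan et al [6]) from paths fixed in advance (Nie and Wu [10]). To our knowledge, the worst-case size of the loss has not been determined for threshold probabilities.

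The closest quantitative results concern expected rewards under a budget. Dean et al in [4] prove a constant adaptivity gap for the stochastic knapsack problem. For stochastic orienteering with budget $W$, Gupta et al in [7] prove an upper bound $O(\log\log W)$, and Bansal and Nagarajan in [2] prove a lower bound $\Omega(\sqrt{\log\log W})$. These bounds do not control a small failure probability.

Our aim is to find how much the observation of rewards can be worth. We allow the risk to grow from $\alpha$ to $K\alpha$, and we call the worst-case factor by which the threshold must then be relaxed the *price*. Under the assumptions of Section 2, for fixed $K>1$ and $\alpha\to0$, we obtain the following prices. Here $\Lambda=\ln(1/\alpha)$.

| Event to avoid | Blind policies, arbitrary laws | Blind policies, exponential laws | Deterministic rules using only the current state |
|---|---|---|---|
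| $V\le w$ | $\log_2\Lambda+O(1)$ | $\sim e^{-1}\ln\Lambda$ (one common rate) | between $(1-o(1))\Lambda/\ln\Lambda$ and $(1+o(1))\Lambda/\ln K$ |
| $V>w$ | $\sim\Lambda/\ln\Lambda$ | $O(1)$ (arbitrary rates) | $\sim\Lambda/\ln K$ |

The upper bounds do not depend on the numbers of states, actions or transitions. In the upper right entry a factor of order $\ln\Lambda$ remains open. The tolerance $K>1$ cannot be dropped, since the first price is infinite for $K=1$. We also show that, for both criteria and arbitrary laws, a constant relaxation preserves a constant fraction of the optimal probability of success.

The first entry is our main result. The usual way to remove the threshold from the state is an exponential utility, as in Howard and Matheson [9], combined with Chernoff's bound [3]. This gives a price of order $\Lambda$. Remembering the visited states reduces the price exponentially, and we determine what remains up to an additive constant.

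Our method feeds an optimal policy with fictitious rewards, which are selected by means of a martingale. The idea of extracting a path from an adaptive decision tree by a martingale argument appears in [7], and doubly exponential scales appear in the examples of [2]. Comparing an adapted sequence with a conditionally independent one is the subject of decoupling theory [5]. Mixtures of exponential martingales go back to Robbins [14].

## 2. Notations and Formulation

A model $\Gamma$ consists of the following data:

(i) a countable state space $S$ and a nonempty target set $B\subset S$;

(ii) a nonempty finite action set $A(i)$ for each $i\notin B$;

(iii) transition probabilities $p_{ij}^a$;

(iv) for each transition, the law $\mu_{ij}^a$ on $[0,\infty)$ of the reward earned during it.

In the notation of [15], $\mu^a_{ij}$ is the law of $\int_0^\tau r(i,a,s)\,ds$, where $\tau$ is the sojourn time. Every law on $[0,\infty)$ arises in this way: take $\tau=1+Y$ and $r(i,a,s)=I_{\{s>1\}}$. When $r\equiv1$, the reward is the sojourn time itself. Actions are chosen at transition epochs.

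We denote by $X_n$ and $A_n$ the successive states and actions, and by $Y_n$ the reward of the transition from $X_{n-1}$ to $X_n$. Let $\zeta=\min\{n\ge0:X_n\in B\}$, $V_n=Y_1+\dots+Y_n$ and $V=V_\zeta$. A policy may be randomized and may depend on all past states, actions and rewards. Throughout the paper we make the following assumption.

**Assumption 2.1.** $P_i^\pi(\zeta<\infty)=1$ for every state $i$ and every policy $\pi$.

A policy is *blind* if it depends only on past and present states and past actions. It is *simple* if $A_n=f(X_n)$ for a fixed function $f$. In both cases the policy may be designed for a given initial state and threshold.

The optimal shortfall and overrun probabilities are
$$F^*(i,w)=\inf_\pi P_i^\pi(V\le w),\qquad H^*(i,w)=\inf_\pi P_i^\pi(V>w).$$
We write $F^b,H^b$ for the infima over blind policies, and $F^s,H^s$ for those over simple policies.

For $0<\alpha<1$ and $K\ge1$, the price $\kappa_F(\alpha,K)$ is the infimum of all $\kappa\ge1$ such that
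$$F^*(i,w)\le\alpha\ \Longrightarrow\ F^b(i,w/\kappa)\le K\alpha$$
for every model, every $i$ and every $w>0$. Likewise $\kappa_H(\alpha,K)$ is defined by
$$H^*(i,w)\le\alpha\ \Longrightarrow\ H^b(i,\kappa w)\le K\alpha .$$
With simple policies in place of blind ones we obtain $\kappa_F^s$ and $\kappa_H^s$. All asymptotic statements refer to $\alpha\to0$ with $K$ fixed.

For a bounded Borel function $D$ on $S\times\mathbb R$ we put
$$L^aD(i,w)=\sum_jp_{ij}^a\int D(j,w-y)\,\mu_{ij}^a(dy).$$

**Lemma 2.1.** *(i) Both $D=F^*$ and $D=H^*$ satisfy*
$$D(i,w)\ge\min_{a\in A(i)}L^aD(i,w),\qquad i\notin B,\ w\in\mathbb R. \tag{2.1}$$
*For $i\in B$ we have $F^*(i,w)=I_{\{w\ge0\}}$ and $H^*(i,w)=I_{\{w<0\}}$.*

*(ii) Under a blind policy, given the sequence $\mathcal X$ of states and actions up to $\zeta$, the rewards $Y_n$ are independent with laws $\mu_n=\mu^{A_{n-1}}_{X_{n-1}X_n}$.*

*Proof.* (i) Both functions are monotone in $w$, and hence Borel. Given the first action, the next state $j$ and the reward $y$, the rest of a policy is again a policy. Its risk is at least $D(j,w-y)$. Integration gives (2.1). On $B$ we have $V=0$.

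(ii) The probabilities of the successive actions and states do not involve the rewards. Thus the joint law is the probability of $\mathcal X$ multiplied by $\prod_n\mu_n(dy_n)$. □

## 3. Fictitious Rewards and Shortfall Probability

In this section we give a general construction of blind policies and use it to determine $\kappa_F$.

Consider finite lists $h=(\mu_1,y_1,\dots,\mu_n,y_n)$ of reward laws of the model and nonnegative numbers. A *weight* is a function $Z(h)\in[0,\infty)$, Borel in the $y_k$, such that $Z_0=Z(\emptyset)>0$ and
$$Z(h)\le\int Z(h,\mu,y)\,\mu(dy)<\infty$$
for every reward law $\mu$ whenever $Z(h)>0$.

By *fictitious rewards* we mean numbers $\hat y_n\ge0$ determined by $X_0,\dots,X_n$. We write $Z_n=Z(\mu_1,\hat y_1,\dots,\mu_n,\hat y_n)$, $\hat V_n=\hat y_1+\dots+\hat y_n$ and $\hat V=\hat V_\zeta$.

**Lemma 3.1.** *Fix an initial state $i$ and a threshold $w$.*

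*(i) Let $Z$ be a weight, and let $D\ge0$ be a bounded Borel function satisfying (2.1). There are a deterministic blind policy and fictitious rewards such that all $Z_n$ are positive and*
$$E\left[\frac{D(X_\zeta,w-\hat V)}{Z_\zeta}\right]\le\frac{D(i,w)}{Z_0}.$$

*(ii) Let instead $Z$ take values in $(0,\infty]$, with $Z_0=1$ and $Z(h)=\int Z(h,\mu,y)\mu(dy)$. Let $J$ be $(-\infty,w]$ or $(w,\infty)$, and let $N\ge1$. There are a deterministic blind policy and fictitious rewards such that $Z_n<\infty$ for $n\le\min(\zeta,N)$ and*
$$E\left[\frac{I_{\{\zeta\le N,\ \hat V\in J\}}}{Z_\zeta}\right]\ge\sup_\pi P_i^\pi(\zeta\le N,\ V\in J).$$

*In both parts $\hat y_n$ can be chosen outside any prescribed $\mu_n$-null set.*

*Proof.* (i) Suppose that the list $h$ has been built up to step $n<\zeta$, with $Z(h)>0$. Put $x=w-\hat V_n$ and choose an action $a$ with $L^aD(X_n,x)\le D(X_n,x)$. When the next state $j$ is seen, put $\mu=\mu^a_{X_nj}$ and
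$$\rho=\frac1{Z(h)}\int D(j,x-y)\,\mu(dy).$$
The set of $y$ with $Z(h,\mu,y)>0$ and $D(j,x-y)\le\rho Z(h,\mu,y)$ has positive $\mu$-measure. Otherwise integration would give
$$\int D(j,x-y)\,\mu(dy)>\rho\int Z(h,\mu,y)\,\mu(dy)\ge\rho Z(h),$$
contrary to the definition of $\rho$. Take $\hat y_{n+1}$ in this set. There are only countably many finite sequences of states, so no question of measurability arises.

By construction $D(X_n,w-\hat V_n)/Z_n$, stopped at $\zeta$, is a nonnegative supermartingale. Fatou's lemma gives the assertion.

(ii) Let $u_N(i,w)$ be the right side. It is monotone in $w$. As in Lemma 2.1, we have $u_N\le\max_aL^au_{N-1}$ outside $B$, and $u_0=0$ there. Proceed as in (i), using $u_{N-n}$ at step $n$ and a maximizing action. Choose $y$ with $Z(h,\mu,y)<\infty$ and $u_{N-n-1}(j,x-y)\ge\rho Z(h,\mu,y)$. The same averaging argument shows that such $y$ form a set of positive measure. Then the expectation of $u_{N-n}(X_n,w-\hat V_n)/Z_n$, stopped at $\zeta$, is nondecreasing for $0\le n\le N$. □

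We can now prove the main theorem.

**Theorem 3.1.** *(i) Let $0<\eta\le\ell$ and $\kappa=2+\log_2(\ell/\eta)$. In every model, for all $i$ and $w>0$,*
$$F^b(i,w/\kappa)\le e^\eta\big(F^*(i,w)+e^{-\ell}\big).$$
*A deterministic blind policy satisfies this bound.*

*(ii) For every $K>1$,*
$$\kappa_F(\alpha,K)=\log_2\ln(1/\alpha)+O(1).$$

*(iii) For $0<\alpha\le1/2$ we have $\kappa_F(\alpha,1)=\infty$.*

*Proof.* (i) Rescale the rewards so that $w=\kappa$. For a list $h$ define
$$\sigma_0=\eta,\qquad\theta_n=\min(\sigma_{n-1},\ell),\qquad\sigma_n=\sigma_{n-1}+\theta_ny_n,$$
and put $\varphi_n(\theta)=\int_{[0,1]}e^{-\theta y}\mu_n(dy)$. Let $Z_0=1$ and
$$Z_n=Z_{n-1}\,\frac{e^{-\theta_ny_n}I_{[0,1]}(y_n)}{\varphi_n(\theta_n)},$$
with $Z_n=Z_{n-1}$ when $\mu_n([0,1])=0$. Since $\theta_n$ does not depend on $y_n$, this is a weight.

Apply Lemma 3.1(i) with $D=F^*+e^{-\ell}$, and let $g=P(V\le1\mid\mathcal X)$ under the resulting policy. It suffices to prove
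$$gZ_\zeta\le e^\eta\big(I_{\{\hat V\le\kappa\}}+e^{-\ell}\big), \tag{3.1}$$
because we may then divide by $Z_\zeta$ and take expectations.

If some $\mu_n([0,1])$ vanishes, then $g=0$. Otherwise every $\hat y_n$ lies in $[0,1]$, since $Z_\zeta>0$. The number $\theta=\min(\sigma_\zeta,\ell)$ is at least as large as every $\theta_n$. Moreover,
$$I_{\{V\le1\}}\le e^{\theta(1-V)}\prod_nI_{\{Y_n\le1\}}.$$
Hence Lemma 2.1(ii) gives
$$g\le e^\theta\prod_n\varphi_n(\theta)\le e^\theta\prod_n\varphi_n(\theta_n)=\frac{e^{\theta-(\sigma_\zeta-\eta)}}{Z_\zeta}.$$
That is,
$$gZ_\zeta\le e^\eta e^{-(\sigma_\zeta-\ell)^+}.$$
This proves (3.1) if $\sigma_\zeta\ge2\ell$, and also if $\hat V\le\kappa$.

It remains to show that $\sigma_\zeta<2\ell$ implies $\hat V\le\kappa$. A step with $\sigma_{n-1}<\ell$ multiplies $\sigma$ by $1+\hat y_n\ge2^{\hat y_n}$. These steps therefore contribute at most $\log_2(2\ell/\eta)$ to $\hat V$. Every other step adds $\ell\hat y_n$ to $\sigma$, which stays in $[\ell,2\ell)$. These steps contribute at most $1$. Thus $\hat V\le2+\log_2(\ell/\eta)$.

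(ii) For the upper bound take $e^\eta=\sqrt K$ and $e^{-\ell}=(\sqrt K-1)\alpha$ in (i). The lower bound, and also (iii), are proved in Example 5.1. □

For instance, $e^\eta=1.6$ and $e^{-\ell}=\alpha/4$ give $\kappa_F(10^{-9},2)<8$.

The price remains unbounded for passage times in uniform continuous-time Markov decision processes. In that case the leading constant comes from Carleman's inequality.

**Theorem 3.2.** *Restrict the definition of $\kappa_F$ to models in which all rewards have the same exponential law, of arbitrary rate. Then, for every $K>1$, the price is asymptotic to $e^{-1}\ln\ln(1/\alpha)$.*

*Proof.* The lower bound is Example 5.2. For the upper bound let $0<\gamma<1/3$ and $\ell\ge1$. We find a constant $c(\gamma)$ such that
$$F^b(i,w/\kappa)\le\frac{F^*(i,w)+e^{-\ell}}{1-2\gamma}\qquad\text{for }\ \kappa=e^{3\gamma-1}\ln\ell+c(\gamma). \tag{3.2}$$
Taking $e^{-\ell}=\gamma\alpha$ with $\gamma$ arbitrarily small then proves the theorem.

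Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. By the strong law of large numbers there is $d=d(\gamma)>0$ such that, with probability at least $1-\gamma$,
$$\xi_1+\dots+\xi_k\ge(1-\gamma)k-d\quad\text{for all }k.$$
Put $M=\max(1/\gamma,e^{1+d})$.

Rescale so that $w=\kappa$, and let $\lambda$ be the resulting rate. Define
$$\bar\lambda=\max(\lambda,1),\qquad n_0=\lceil M\bar\lambda\rceil,\qquad N=n_0+\lceil\ell/\gamma\rceil .$$
Let $\rho_n=\bar\lambda$ for $n\le n_0$, and $\rho_n=e^{1-3\gamma}n$ for $n>n_0$. Let $Q$ be the law under which the $y_n$ are independent and exponential with rates $\rho_n$. Let $\mathcal E$ be the event that
$$y_1+\dots+y_N\le\kappa\quad\text{and}\quad\sum_{k=n_0+1}^n\rho_ky_k\ge(1-\gamma)(n-n_0)-d\ \text{ for all }n>n_0 .$$
Under $Q$ the first sum has mean at most $M+1+e^{3\gamma-1}\ln(3\ell/\gamma)$ and variance at most $M+2$. By Chebyshev's inequality we can choose $c(\gamma)$, independently of $\lambda$ and $\ell$, so that $Q(\mathcal E)\ge1-2\gamma$.

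Put
$$R_n=\prod_{k\le n}\frac{\rho_k}{\lambda}e^{-(\rho_k-\lambda)y_k},\qquad Z_n=R_n\,Q(\mathcal E\mid y_1,\dots,y_n),$$
where the conditional probability is obtained by integrating out the remaining coordinates. This is a weight with $Z_0\ge1-2\gamma$.

Let $g_n\le\min(1,\lambda^n/n!)$ be the probability that $n$ independent rewards sum to at most $1$. For $n\le n_0$ we have $g_nR_n\le1$. Indeed $R_n=1$ if $\lambda\ge1$, and $R_n\le\lambda^{-n}$ otherwise.

For $k>n_0$ we have $\lambda\le\gamma\rho_k$. Hence, if $n>n_0$ and $Z_n>0$,
$$g_nR_n\le\frac{\bar\lambda^{n_0}}{n_0!}\exp\Big((1-3\gamma)(n-n_0)-(1-\gamma)\sum_{k=n_0+1}^n\rho_ky_k\Big)\le e^{-\gamma(n-n_0)}.$$
Here we used $\bar\lambda^{n_0}/n_0!\le(e/M)^{n_0}\le e^{-d}$.

Finally, $Z_n>0$ and $y_1+\dots+y_n>\kappa$ force $n>N$. Therefore $g_\zeta Z_\zeta\le I_{\{\hat V\le\kappa\}}+e^{-\ell}$. Lemma 3.1(i) with $D=F^*+e^{-\ell}$ now gives (3.2). □

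## 4. Overrun Probability, Success Probability and Simple Policies

In this section we treat the criterion $P(V>w)$, then the probabilities of the favourable events, and finally policies without memory.

We first remove large rewards. Given $\kappa\ge1$, form a model $\Gamma'$ by adding a state $\Delta$ to $B$. Every transition whose reward would exceed $1$ is redirected to $\Delta$ and given the reward $\kappa+1$. The other transitions are called *ordinary*. Their laws are the original ones conditioned on $[0,1]$.

**Lemma 4.1.** *The model $\Gamma'$ satisfies Assumption 2.1. Policies of $\Gamma$ and $\Gamma'$ which act alike until a reward exceeds $1$ satisfy*
$$P_\Gamma(V>1)=P_{\Gamma'}(V>1),\qquad P_\Gamma(V>\kappa)\le P_{\Gamma'}(V>\kappa).$$
*Every blind policy of $\Gamma'$ corresponds in this way to a blind policy of $\Gamma$.*

*Proof.* Couple the two processes until the first reward above $1$, at which point $\Gamma'$ stops. For the last assertion use the same function of the states and actions in $\Gamma$. □

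Thus the inequalities in the next two theorems may be proved in $\Gamma'$, after the smaller threshold has been scaled to $1$. We always choose $\hat y_n\in[0,1]$ for ordinary transitions and $\hat y_n=\kappa+1$ for a transition to $\Delta$.

**Theorem 4.1.** *Let $d>0$ and $w>0$.*

*(i) In every model, for $\kappa\ge d+1$,*
$$H^b(i,\kappa w)\le\Big(1+\frac2d\Big)H^*(i,w)+\Big(\frac{e(d+1)}\kappa\Big)^\kappa .$$

*(ii) For every $K>1$ we have $\kappa_H(\alpha,K)\sim\ln(1/\alpha)/\ln\ln(1/\alpha)$.*

*(iii) If every $\mu_{ij}^a$ is exponential, then for $t\ge0$ and $\kappa=4d+6+t$,*
$$H^b(i,\kappa w)\le\Big(1+\frac2d\Big)(1+e^{-t})\,H^*(i,w).$$
*In particular $H^b(i,20w)\le2H^*(i,w)$ in such models.*

*Proof.* (i) Let $w=1$ and work in $\Gamma'$. Put $m_n=\int\min(y,1)\,\mu_n(dy)$ and $Z_0=d$. As long as $Z_{n-1}>0$ and $y_1+\dots+y_{n-1}\le1$, let
$$Z_n=\big(Z_{n-1}+\min(y_n,1)-m_n\big)^+ .$$
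Afterwards keep $Z$ constant. By Jensen's inequality this is a weight, and $Z_n\le d+2$. Lemma 3.1(i) with $D=H^*$ gives a blind policy with
$$P(\hat V>1)\le(1+2/d)\,H^*(i,1). \tag{4.1}$$

On $\{\hat V\le1\}$ all transitions are ordinary, and $Z_\zeta>0$ implies $\sum_nm_n<d+1$. Given $\mathcal X$, the true rewards are then independent, lie in $[0,1]$, and have total mean below $d+1$. Chernoff's bound gives $P(V>\kappa\mid\mathcal X)\le(e(d+1)/\kappa)^\kappa$.

(ii) Choose $d$ with $1+2/d<K$. For $\kappa=(1+\gamma)\ln(1/\alpha)/\ln\ln(1/\alpha)$ with $\gamma>0$, the last term in (i) is $\alpha^{1+\gamma+o(1)}$. This proves the upper bound. The lower bound is Example 5.3.

(iii) Use the same policy, and assume $i\notin B$. Let $\lambda_n$ be the original rate of the $n$-th transition when that transition is ordinary. On $\{\hat V\le1\}$ put $\theta=\max(1,\frac12\min_n\lambda_n)$. We claim that
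$$E[e^{\theta Y_n}\mid\mathcal X]\le1+4\theta m_n .$$
If $\theta=1$, this follows from $e^y\le1+2y$ on $[0,1]$. Otherwise $\lambda_n\ge2\theta>2$. The left side is then at most $\lambda_n/(\lambda_n-\theta)\le1+2\theta/\lambda_n$, while
$$m_n=\frac1{\lambda_n}-\frac1{e^{\lambda_n}-1}\ge\frac1{2\lambda_n}.$$
This proves the claim. Consequently, on $\{\hat V\le1\}$,
$$P(V>\kappa\mid\mathcal X)\le e^{-\theta(\kappa-4d-4)}\le e^{-t}e^{-2\theta}\le e^{-t}\sum_{n\ \rm ordinary}e^{-\lambda_n}.$$

A step from state $k$ under action $a$ adds to the last sum an expected amount at most $\sum_jp_{kj}^ae^{-\lambda_{kj}^a}$, where $\lambda^a_{kj}$ is the rate of $\mu^a_{kj}$. This bound is exactly the probability that the step leads to $\Delta$. So the sum has expectation at most $P(X_\zeta=\Delta)\le P(\hat V>1)$, and (4.1) completes the proof. For the last assertion take $d=3$ and $t=\ln5$. □

If the loss is measured on the favourable event, a constant relaxation is enough for all laws.

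**Theorem 4.2.** *In every model, for all $i$ and $w>0$:*

*(i) $1-H^b(i,\kappa w)\ge(1-12/\kappa)\,(1-H^*(i,w))$ for $\kappa>12$;*

*(ii) $1-F^b(i,w/\kappa)\ge(1-33/\kappa)\,(1-F^*(i,w))$ for $\kappa>33$.*

*Proof.* We work in $\Gamma'$, apply Lemma 3.1(ii), and finally let $N\to\infty$. For a list $h$ put $v=\sum_ny_n$ and $\psi(\theta)=\prod_n\int e^{\theta y}\mu_n(dy)$.

Suppose that all transitions in $\mathcal X$ are ordinary. Tilt the conditional law of the rewards by the density $e^{\theta V}/\psi(\theta)$. The rewards remain independent and lie in $[0,1]$. Hence $V$ has tilted mean $m(\theta)=\psi'(\theta)/\psi(\theta)$ and tilted variance $m'(\theta)\le m(\theta)$.

(i) Let $w=1$ and $c=\kappa/4-1$, and use
$$Z(h)=\int_0^\infty ce^{-c\theta}\,\frac{e^{-\theta v}}{\psi(-\theta)}\,d\theta .$$
Tonelli's theorem shows that Lemma 3.1(ii) applies. Put $g=P(V\le\kappa\mid\mathcal X)$. It suffices to prove $gZ_\zeta\ge1-12/\kappa$ on $\{\zeta\le N,\hat V\le1\}$, where all transitions are ordinary.

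Let $\theta_*$ be the least $\theta\ge0$ with $m(-\theta)\le\kappa/2$. It exists, since otherwise $\psi(-\theta)\le e^{-\kappa\theta/2}$ for all $\theta\ge0$, and then $Z_\zeta=\infty$. Integrating over $\theta\ge\theta_*$ only, we get
$$Z_\zeta\ge(1-4/\kappa)\,e^{-\kappa\theta_*/4}/\psi(-\theta_*).$$
Under the tilt $-\theta_*$, the event $|V-m(-\theta_*)|\le\kappa/4$ has probability at least $1-8/\kappa$. On this event $V\le\kappa$. Also $\theta_*V\ge\theta_*\kappa/4$ there, because $\theta_*=0$ or $m(-\theta_*)=\kappa/2$. Therefore
$$g\ge(1-8/\kappa)\,\psi(-\theta_*)\,e^{\kappa\theta_*/4}.$$
Multiplying the two bounds proves (i).

(ii) Let $w=\kappa$ and $c=\kappa/8$, and use
$$Z(h)=1-\frac1\kappa+\frac1\kappa\int_0^\infty e^{-\theta}\,\frac{e^{\theta v}}{\psi(\theta)}\,d\theta .$$
Put $g=P(V>1\mid\mathcal X)$. We prove $gZ_\zeta\ge1-33/\kappa$ on $\{\zeta\le N,\hat V>\kappa\}$.

If $X_\zeta=\Delta$, then $g=1$. If all transitions are ordinary and $m(0)\ge c$, Chebyshev's inequality gives $g\ge1-32/\kappa$. In both cases $Z_\zeta\ge1-1/\kappa$ suffices.

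In the remaining case there is $\theta_*>0$ with $m(\theta_*)=c$, since otherwise $Z_\zeta=\infty$. Under this tilt the event $1<V\le2c$ has probability at least $1-c/(c-1)^2\ge1/2$. Thus
$$g\ge\tfrac12\psi(\theta_*)e^{-2c\theta_*}.$$
From $m'\le m$ we obtain $\psi(\theta_*+t)\le\psi(\theta_*)e^{3ct}$ for $0\le t\le1$. Hence
$$Z_\zeta\ge\frac{e^{(\kappa-1)\theta_*}}{\kappa\psi(\theta_*)}\int_0^1e^{(\kappa-1-3c)t}dt\ge\frac{e^{2c\theta_*}e^{\kappa/4}}{\kappa\psi(\theta_*)}.$$
It follows that $gZ_\zeta\ge e^{\kappa/4}/(2\kappa)\ge1$. □

We now turn to simple policies. The first inequality below is the classical exponential utility argument [9], [3], which we include for comparison with Theorem 3.1(i).

**Theorem 4.3.** *(i) Let $0<\eta\le\ell$ and $\kappa=\ell/\eta$. In every model, for $w>0$,*
$$F^s(i,w/\kappa)\le e^\eta\big(F^*(i,w)+e^{-\ell}\big),\qquad H^s(i,\kappa w)\le e^\eta\big(H^*(i,w)+e^{-\ell}\big).$$

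*(ii) For every $K>1$ we have $\kappa_H^s(\alpha,K)\sim\log_K(1/\alpha)$ and*
$$(1-o(1))\frac{\ln(1/\alpha)}{\ln\ln(1/\alpha)}\le\kappa_F^s(\alpha,K)\le(1+o(1))\log_K(1/\alpha).$$

*Proof.* (i) For the first inequality put $\theta=\ell/w$ and $M(j)=\inf_\pi E_j^\pi e^{-\theta V}$. Conditioning on the first transition, as in Lemma 2.1, gives a simple policy under which $e^{-\theta V_n}M(X_n)$ is a supermartingale. For this policy $Ee^{-\theta V}\le M(i)\le F^*(i,w)+e^{-\ell}$. Markov's inequality gives the assertion.

For the second put $\theta=\eta/w$ and
$$M(j)=\inf_{x\ge0}e^{\theta x}\big(H^*(j,x)+e^{-\ell}\big).$$
Since $H^*=1$ at negative thresholds, for $x,y\ge0$ we have
$$e^{\theta x}\big(H^*(k,x-y)+e^{-\ell}\big)\ge\min\big(1,e^{\theta y}M(k)\big).$$
By (2.1) and the finiteness of $A(j)$, each $j\notin B$ therefore has an action $a=f(j)$ with
$$M(j)\ge\sum_kp_{jk}^a\int\min\big(1,e^{\theta y}M(k)\big)\,\mu_{jk}^a(dy).$$
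Under $f$, the sequence $\min(1,e^{\theta V_n}M(X_n))$ is a supermartingale, because $\min(1,cz)\le c\min(1,z)$ for $c\ge1$. As $M=e^{-\ell}$ on $B$, its final value is $1$ on $\{V>\kappa w\}$. Its initial value is at most $e^\eta(H^*(i,w)+e^{-\ell})$.

(ii) For the upper bounds take $e^{-\ell}=\gamma\alpha$ and $e^\eta=K/(1+\gamma)$ with $\gamma>0$ arbitrarily small. The lower bounds are Example 5.4. □

## 5. Examples

In this section we give the models which prove the lower bounds. Each of them is finite and satisfies Assumption 2.1. Throughout, $N\ge2$. Examples 5.1 and 5.3 have deterministic transitions, so they also compare adaptive routing with fixed paths in an acyclic network.

**Example 5.1.** The states outside $B$ are $0,\dots,N$. For $1\le n\le N$, the action *go* leads from $n-1$ to $n$, with reward $1$ with probability $t_n$ and reward $0$ otherwise. Let $g_n$ be the probability that the first $n$ of these rewards sum to at most $1$, and let $0<\beta\le g_N$. In state $n\ge1$ the action *stop* leads to $B$, with reward $0$ with probability $\beta/g_n$ and reward $N$ otherwise.

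Under a blind policy the stopping state is independent of the rewards. Hence $F^b(0,1)=\beta$. On the other hand, stopping after the first zero reward shows that, for $w<N$,
$$F^*(0,w)\le\beta R,\qquad R=\sum_{n=1}^N\frac{t_1\cdots t_{n-1}(1-t_n)}{g_n}.$$

(a) Let $x=1/(2K+1)$ and $1-t_n=x^{2^n-1}$. Then
$$g_n\ge\prod_{k<n}(1-t_k)=x^{2^n-n-1},$$
so $R\le\sum_{n\ge1}x^n=1/(2K)$. We may take $\beta=2K\alpha$ whenever $2K\alpha\le x^{2^N}$. Then $F^*(0,w)\le\alpha$ for all $w<N$, while $F^b(0,1)>K\alpha$. Thus, for small $\alpha$,
$$\kappa_F(\alpha,K)\ge\left\lfloor\log_2\frac{\ln(1/(2K\alpha))}{\ln(2K+1)}\right\rfloor .$$
This completes the proof of Theorem 3.1(ii).

(b) Let $t_n=4^{-2^{N-n}}$ and $T=t_1\cdots t_N$. Then
$$t_{n-1}=t_n^2,\qquad\sum_{k\le n}t_k\le\tfrac43t_n,\qquad t_1\cdots t_{n-1}=\frac T{4t_n^2}.$$
A union bound over pairs gives $1-g_n\le2t_n^3\le1/32$, and so $1/g_n-1\le3t_n^3$. Therefore
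$$R\le1-T+\tfrac34T\sum_nt_n\le1-\tfrac34T<1 .$$
For $\alpha\le1/2$ take $\beta=\min(\alpha/R,31/32)>\alpha$. Then $\kappa_F(\alpha,1)\ge N$ for every $N$, which is Theorem 3.1(iii).

**Example 5.2.** Let all rewards be standard exponential. Let $g_n\ge1/(e\,n!)$ be the probability that $n$ of them sum to at most $1$. Put $\beta=2K\alpha$, and let $N$ be the largest integer with $e\,(N+1)!\,\beta\le1$. Then $\ln N\sim\ln\ln(1/\alpha)$.

The states outside $B$ are $0,\dots,N$ and a state $*$. In state $n<N$ the action *go* leads to $n+1$. In state $n\le N$ the action *stop* leads to $B$ with probability $\beta/g_{n+1}$, and to $*$ otherwise. From $*$ the process moves to $B$ with probability $\varepsilon$ and otherwise returns to $*$. Every blind policy has $P_0(V\le1)\ge\beta$.

Fix $0<\gamma<1$, and choose $n_0$ with $\sum_{n\ge n_0}e(n+1)(1-\gamma)^n\le1/(4K)$. Put $T_n=\sum_{k\le n}kY_k$. Consider the policy which stops at the first $n\ge n_0$ with
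$$T_n\le(1-\gamma)n/e, \tag{5.1}$$
and at $N$ if there is no such $n\le N$.

The joint density of the rewards is at most $1$, and the simplex $\{T_n\le x\}$ has volume $x^n/(n!)^2$. So (5.1) has probability at most $(1-\gamma)^n/n!$. The probability of stopping because of (5.1) and moving directly to $B$ is therefore at most
$$\sum_{n\ge n_0}\frac{(1-\gamma)^n}{n!}\,\beta e\,(n+1)!\le\frac\alpha2 .$$

If (5.1) fails for all $n\in[n_0,N]$, the summation familiar from the proof of Carleman's inequality gives
$$V\ge\sum_{k=1}^NY_k\ge\sum_{n=1}^N\frac{T_n}{n(n+1)}>\frac{1-\gamma}e\sum_{n=n_0}^N\frac1{n+1}=:w .$$
Finally, the reward collected in $*$ is exponential with rate $\varepsilon$. With $\varepsilon=\alpha/(2w)$, paths through $*$ contribute at most $\alpha/2$ to $P(V\le w)$.

Hence $F^*(0,w)\le\alpha$ and $F^b(0,1)>K\alpha$, where $w\sim(1-\gamma)e^{-1}\ln\ln(1/\alpha)$. Since $\gamma$ is arbitrary, the lower bound in Theorem 3.2 follows.

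**Example 5.3.** The states are $0,\dots,N$, with $B=\{N\}$. Put $x=1/(2KN)$ and $\beta=2K\alpha$, where $N$ is the largest integer with $(2KN)^{-N}\ge\beta$. The action *go* leads from $n$ to $n+1$, with reward $1$ with probability $x$ and $0$ otherwise. The action *stop* leads to $B$, with reward $N$ with probability $\beta$ and $0$ otherwise.

Stopping after the first positive reward gives $H^*(0,1)\le Nx\beta=\alpha$. A blind policy decides independently of the rewards whether to stop, so it has $P_0(V\ge N)\ge\min(\beta,x^N)>K\alpha$. Thus
$$\kappa_H(\alpha,K)\ge N\sim\frac{\ln(1/\alpha)}{\ln\ln(1/\alpha)} .$$

**Example 5.4.** (a) Let $K'>K$ and $N=\lfloor\log_{K'}(1/(K'\alpha))\rfloor$. There is one state $0$ outside $B$. The action *go* returns to $0$ with reward $1$ with probability $1/K'$, and otherwise leads to $B$ with reward $0$. The action *stop* is as in Example 5.3, with $\beta=K'\alpha$.

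Going once and then stopping gives $H^*(0,1)\le\alpha$. Both simple policies have $P_0(V\ge N)\ge K'\alpha$. Hence $\kappa_H^s(\alpha,K)\ge N$, and $K'$ may be taken arbitrarily close to $K$.

(b) The states are an initial state $o$ and $0,\dots,N$, with $B=\{N\}$. Put $x=1/(2KN)$, where $N$ is the largest integer with $(2KN)^{-N}\ge4K\alpha$, and put $\rho_n=x^{N-n}$. In state $n<N$ the action *go* leads to $n+1$ with reward $1$. The action *stop* leads to $B$, with reward $0$ with probability $\rho_n$ and reward $N$ otherwise. From $o$ the process moves with reward $0$ to $n\in\{1,\dots,N-1\}$ with probability $\alpha/(N\rho_n)$. It moves to $0$ with the remaining probability, which is at least $1/2$.

Consider the policy which always goes if the process entered at $0$, and otherwise stops at once. It shows that $F^*(o,w)\le\alpha$ for $w<N$.

For a simple policy let $k$ be the least state in which it stops, with $k=N$ if there is none. If $k\le1$, entry at $0$ gives
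$$P_o(V\le1)\ge\rho_0/2\ge2K\alpha .$$
If $k\ge2$, entry at $k-1$ gives
$$P_o(V\le1)\ge\frac{\alpha\rho_k}{N\rho_{k-1}}=2K\alpha .$$
Thus $\kappa_F^s(\alpha,K)\ge N\sim\ln(1/\alpha)/\ln\ln(1/\alpha)$. In particular, simple policies cannot attain the price in Theorem 3.1.

## References

[1] C. Baier, H. Hermanns, J.-P. Katoen, B.R. Haverkort, Efficient computation of time-bounded reachability probabilities in uniform continuous-time Markov decision processes, *Theoret. Comput. Sci.*, **345** (2005), 2-26.

[2] N. Bansal, V. Nagarajan, On the adaptivity gap of stochastic orienteering, *Math. Program.*, **154** (2015), 145-172.

[3] H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, *Ann. Math. Statist.*, **23** (1952), 493-507.

[4] B.C. Dean, M.X. Goemans, J. Vondrák, Approximating the stochastic knapsack problem: The benefit of adaptivity, *Math. Oper. Res.*, **33** (2008), 945-964.

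[5] V.H. de la Peña, E. Giné, *Decoupling: From Dependence to Independence*, Springer, New York (1999).

[6] Y.Y. Fan, R.E. Kalaba, J.E. Moore, Arriving on time, *J. Optim. Theory Appl.*, **127** (2005), 497-513.

[7] A. Gupta, R. Krishnaswamy, V. Nagarajan, R. Ravi, Running errands in time: Approximation algorithms for stochastic orienteering, *Math. Oper. Res.*, **40** (2015), 56-79.

[8] C. Haase, S. Kiefer, The odds of staying on budget, arXiv:1409.8228 (2014).

[9] R.A. Howard, J.E. Matheson, Risk-sensitive Markov decision processes, *Manage. Sci.*, **18** (1972), 356-369.

[10] Y. Nie, X. Wu, Shortest path problem considering on-time arrival probability, *Transport. Res. Part B*, **43** (2009), 597-613.

[11] Y. Ohtsubo, Minimizing risk models in stochastic shortest path problems, *Math. Meth. Oper. Res.*, **57** (2003), 79-88.

[12] Y. Ohtsubo, Optimal threshold probability in undiscounted Markov decision processes with a target set, *Appl. Math. Comput.*, **149** (2004), 519-532.

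[13] M. Rabe, S. Schewe, Optimal time-abstract schedulers for CTMDPs and Markov games, arXiv:1006.5103 (2010).

[14] H. Robbins, Statistical methods related to the law of the iterated logarithm, *Ann. Math. Statist.*, **41** (1970), 1397-1409.

[15] M. Sakaguchi, Y. Ohtsubo, Optimal threshold probability and policy iteration in semi-Markov decision processes, *Int. J. Pure Appl. Math.*, **59** (2010), 225-242.

[16] D.J. White, Minimizing a threshold probability in discounted Markov decision processes, *J. Math. Anal. Appl.*, **173** (1993), 634-646.

[17] C. Wu, Y. Lin, Minimizing risk models in Markov decision processes with policies depending on target values, *J. Math. Anal. Appl.*, **231** (1999), 47-67.
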